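\documentclass[a4paper,graybox]{svmult}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ext}{\overline{\mathcal E}}
\newcommand{\cls}[1]{\langle #1\rangle}

\begin{document}

\title*{A note on the monomial presentation of the border of a toric Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The border of a toric Markov chain}
\institute{}
\maketitle

\abstract{The closure of a lattice exponential family is the image of a monomial map whose exponents form a Hilbert basis. We measure the cost of this presentation for the toric Markov chain with $s$ states and $n$ steps, with free initial weights and all transitions allowed, when $s$ is fixed and $n$ grows. A bounded number of parameters and degree $O(n^s)$ are enough. We prove two lower bounds. First, for $s\ge 30$ and $n\ge 12$, every polynomial parameterization of the closure, on a domain with nonempty interior, has degree at least $(n-10)^{s-29}$. Second, for $s\ge 54$, the Hilbert basis has $\Omega(n^{(s-51)^3/216})$ elements, against an upper bound $O(n^{s^3+s^2})$. Both bounds come from one explicit face of the marginal polytope.}

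\keywords{Algebraic Statistics, Extended Exponential Family, Hilbert Basis, Toric Markov Chain.}

\section{Background}
\label{sec:BG}

Let $\Sigma$ be a set of $s\ge2$ states. A \emph{trajectory of length $n$} is a sequence $\omega=(X_0,\dots,X_n)\in\mathcal X=\Sigma^{n+1}$, and $N_{xy}(\omega)$ counts its transitions from $x$ to $y$. The \emph{toric Markov chain} is the exponential family $\mathcal E$ of the densities
\begin{equation}\label{eq:model}
 P(\omega;\theta)\propto\exp\Big(\sum_{x\in\Sigma}\theta_x\one\{X_0=x\}+\sum_{x,y\in\Sigma}\theta_{xy}N_{xy}(\omega)\Big)=\exp\big(\theta\cdot T(\omega)\big).
\end{equation}
It is the smallest exponential family containing the positive homogeneous Markov chains, see \cite{TH}. Its closure $\ext$ is the \emph{extended family}.

Malag\`o and Pistone \cite{MP} proved that the closure of any lattice exponential family has a monomial parameterization given by a Hilbert basis. Their last example is \eqref{eq:model} with $s=2$. We ask how far their presentation can be improved for this model, in its degree and in its number of parameters. The present section fixes the terms and prepares two lemmas, and the answer is in Section~\ref{sec:main}. Constants implied by $O(\cdot)$, by $\Omega(\cdot)$ and by the word ``bounded'' depend on $s$ only.

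\subsection{Presentations of the closure}

Let $V\subset\reals^{\mathcal X}$ be the span of the components of $T$, and let $V_+$ be the cone of its nonnegative elements. If $f=\theta\cdot T$, we call $\theta_x$ and $\theta_{xy}$ \emph{weights} of $f$. The space $V$ contains the constants and the indicators
\[
 \one\{X_n=x\}=\one\{X_0=x\}+\sum_yN_{yx}-\sum_yN_{xy}.
\]

A nonempty set $Z\subset\mathcal X$ is \emph{exposed} if it is the zero set of some $f_Z\in V_+$. By \cite[Theorems 1 and 2]{MP}, $\ext$ consists of the densities \eqref{eq:model} conditioned on exposed sets. We shall use the following observation repeatedly. If $f\in V$ is nonnegative on $Z$ and $C$ is a large integer, then $f+Cf_Z$ equals $f$ on $Z$ and is positive elsewhere. In particular the zeros of $f$ in $Z$, if any, form an exposed set.

Let $\mathcal B$ be the set of nonzero integer valued elements of $V_+$. Those which are not sums of two elements of $\mathcal B$ form the \emph{Hilbert basis} $\mathcal H$, and they generate $\mathcal B$ under addition. A matrix $B$ with rows $b_1,\dots,b_l\in\mathcal B$ defines the \emph{$B$-model}
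\begin{equation}\label{eq:B}
 P(\omega;\zeta)\propto\prod_{j=1}^l\zeta_j^{b_j(\omega)},\qquad \zeta_j\ge0,
\end{equation}
where $0^0=1$ and the values of $\zeta$ annihilating all the monomials are excluded. Theorem 3 of \cite{MP}, which goes back to \cite{Rapallo}, says that \eqref{eq:B} is equal to $\ext$ when the rows are the elements of $\mathcal H$.

Some rows may be superfluous, as is remarked in \cite{MP}. It is enough that the rows generate the cone $V_+$, cf.\ \cite[Sec.~2.3]{RKA}. Indeed, such rows span $V$, and every exposed set is the common zero set of some of them.

Our lower bound on the degree applies to more general maps.

\begin{definition}
A \emph{polynomial presentation} of $\ext$ consists of real polynomials $F_\omega(\zeta_1,\dots,\zeta_l)$, $\omega\in\mathcal X$, and of a set $D\subset\reals^l$ with nonempty interior, such that $\sum_\omega F_\omega$ has no zero in $D$ and $F/\sum_\omega F_\omega$ maps $D$ onto $\ext$. An \emph{implicit presentation} is a set of real polynomials whose common zeros in the probability simplex are the points of $\ext$. The \emph{degree} of a presentation is the largest total degree of its polynomials.
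\end{definition}

\subsection{Toric Markov chains}

Kuo \cite{Kuo} showed that, for a fixed number of states, the number of vertices of the polytope of transition counts stays bounded as $n$ grows. Together with \cite{RKA}, this essentially gives the fact that a bounded number of parameters suffices in \eqref{eq:B}. For three states, without loops and initial weights, the 24 facets are listed in \cite{HMTY}. Implicit presentations of bounded degree are known for two states \cite{TH} and for that three-state variant \cite{HMTY,Noren}. We know of no earlier determination of the growth, for general $s$, of the exponents in \eqref{eq:B} or of the size of $\mathcal H$. Cramer's rule, applied directly to $T$, only bounds the exponents by a power of $n$ which is quadratic in $s$.

\subsection{Factors and cycles}

The first lemma extracts elements of $\mathcal B$ from any polynomial presentation. This use of unique factorization is familiar from the description of maps into toric varieties, cf.\ \cite{Cox}.

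\begin{lemma}\label{lem:factor}
Assume that $\ext$ has a polynomial presentation of degree $d$. If $Z$ is exposed and $\omega^*\notin Z$, there is $b\in\mathcal B$ with $b=0$ on $Z$, $b(\omega^*)\ge1$ and $\max b\le d$.
\end{lemma}
\begin{proof}
No $F_\omega$ is the zero polynomial, because $\ext$ contains positive densities. Let $\zeta\in D$ be mapped to the uniform density on $Z$. Then $F_{\omega^*}(\zeta)=0$, so some irreducible factor $\varphi$ of $F_{\omega^*}$ vanishes at $\zeta$. Let $b(\omega)$ be the multiplicity of $\varphi$ in $F_\omega$. We have $b\le d$ and $b(\omega^*)\ge1$. On $Z$ we have $F_\omega(\zeta)\ne0$, so that $b=0$ there.

If $u\in\integers^{\mathcal X}$ is orthogonal to $V$, the homogeneous equation $\prod F_\omega^{u^+(\omega)}=\prod F_\omega^{u^-(\omega)}$ holds on $D$, hence identically. Comparing the multiplicities of $\varphi$ gives $b\cdot u=0$. These $u$ span $V^\perp$, so $b\in V$. \qed
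\end{proof}

The second lemma is a form of the usual decomposition of a trajectory into cycles, see \cite{Kuo,PR}. We define $T$ in the same way for trajectories $\rho$ of any length $|\rho|$. Put $L=s!$. For each simple cycle $c$ on $\Sigma$, loops included, choose one of its states $h(c)$ and call it the \emph{home} of $c$. Every state is the home of its own loop.

The \emph{block} $\kappa_c$ is the vector of transition counts of $L/|c|$ turns around $c$, with zero initial components. A block can be inserted in any trajectory which visits its home. This adds $L$ to the length and $\kappa_c$ to $T$.

\begin{lemma}\label{lem:cycles}
There is $\ell$, depending on $s$ only, such that every trajectory $\omega$ satisfies
\begin{equation}\label{eq:decomp}
 T(\omega)=T(\rho)+\sum_cy_c\kappa_c,\qquad y_c\in\integers_+,
\end{equation}
for some trajectory $\rho$ with $|\rho|\le\ell$ which visits the same states as $\omega$.
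\end{lemma}
\begin{proof}
Cut $\omega$ at the first visit to each state. In each of the at most $s$ pieces, erase simple cycles until no state is repeated. What is left has length less than $s^2$ and visits the same states. For each $c$, put back fewer than $L/|c|$ of the erased copies of $c$, so that the number of the remaining ones is a multiple of $L/|c|$. \qed
\end{proof}

\section{Extended Markov families}
\label{sec:main}

\subsection{Upper bounds}

By Lemma~\ref{lem:cycles}, the length $n$ interacts with one quantity for each state, namely the weight of the lightest block having its home there.

\begin{theorem}\label{th:upper}
Let $s\ge2$ be fixed.
\begin{enumerate}
\item $\ext$ is a $B$-model of degree $O(n^s)$ with a bounded number of parameters.
\item The elements of $\mathcal H$ have entries $O(n^s)$, and $\#\mathcal H=O(n^{s^3+s^2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
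Fix a state $x_0$. Consider the following system in the unknowns $\theta_*\in\reals$, $\theta$ and $(\lambda_x)_{x\ne x_0}$, where $\lambda_{x_0}=0$:
\begin{equation}\label{eq:system}
 \theta\cdot\kappa_c\ge\lambda_{h(c)},\qquad \theta_*+\theta\cdot T(\rho)+\frac{n-|\rho|}{L}\,\lambda_x\ge0 .
\end{equation}
Here $c$ is any simple cycle, $\rho$ is any trajectory with $|\rho|\le\min(\ell,n)$ and $|\rho|\equiv n \pmod L$, and $x$ is any state visited by $\rho$.

If \eqref{eq:system} holds, then $f=\theta_*+\theta\cdot T$ is nonnegative on $\mathcal X$, by \eqref{eq:decomp}. Conversely, let $f=\theta_*+\theta\cdot T$ be nonnegative and put $\lambda_x=\min\{\theta\cdot\kappa_c: h(c)=x\}$. Since $\sum N_{xy}=n$, we may subtract a constant from all the $\theta_{xy}$ and compensate in $\theta_*$, so we may assume $\lambda_{x_0}=0$. The left side of the second inequality is a value of $f$, obtained by inserting in $\rho$ copies of a lightest block with home $x$. Hence $V_+$ is the image of the cone \eqref{eq:system}.

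The matrix of \eqref{eq:system} is integral and has bounded size. Its entries are bounded, except in the $s-1$ columns of the $\lambda_x$, where they are $O(n)$. So all its minors are $O(n^{s-1})$. Intersect the cone with each orthant and compute the extreme rays by Cramer's rule. We get a bounded number of integer generators with entries $O(n^{s-1})$. Their nonzero images $f_1,\dots,f_l\in\mathcal B$ generate $V_+$ and have values $O(n^s)$. This proves the first item.

Write $b\in\mathcal H$ as $\sum a_if_i$ with $a_i\ge0$. No $a_i$ exceeds $1$, for otherwise $b=f_i+(b-f_i)$ would be a decomposition in $\mathcal B$. Therefore $b=O(n^s)$. Finally, the elements of $V$ are determined by their values at $\dim V\le s^2+s$ suitable points. \qed
\end{proof}

\subsection{A face of the marginal polytope}
\label{sec:face}

We now build an exposed set which encodes a linear equation with one large coefficient and many unknowns. Encodings of linear equations in statistical models were used for three-way tables in \cite{DO}.

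Our construction has three parts. A sequence of $m$ states with loops produces the large coefficient, each state contributing a factor close to $n$. A triangular array of transitions supplies the unknowns. A system of entrances and exits prevents the trajectories from being recombined in unwanted ways.

Fix $m\ge5$, $k\ge3$, $n\ge k+9$, and put
\[
 K=k+2,\qquad \nu=n-k-7,\qquad M=\nu^{m-4}.
\]
The states are
\begin{gather*}
 1,\dots,m,\qquad a_2,\dots,a_k,\qquad a'_1,\dots,a'_{k-1},\qquad g_1,\dots,g_K,\qquad t_0,\dots,t_{K+1},\\
 o,\quad r,\quad r',\quad p,\quad p_1,\quad p_3,\quad q,\quad q_2,\quad q_4 ,
\end{gather*}
so that
\begin{equation}\label{eq:count}
 s=m+4k+13.
\end{equation}
We also write $a_1$ for the state $1$ and $a'_k$ for the state $4$. The \emph{left} states are $r$, the $a_i$ and the odd numbers. The \emph{right} states are $r'$, the $a'_j$ and the even numbers. The \emph{class} $\cls v\in\{1,2,3,4\}$ of an integer $v$ is its residue modulo $4$.

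Define $m+1$ pairs by
\[
 (u_0,v_0)=(4,1),\qquad (u_i,v_i)=(i,i+1)\quad(0<i<m),\qquad (u_m,v_m)=(m,m-3).
\]
In all cases $\cls{u_i}=\cls i$ and $\cls{v_i}=\cls{i+1}$. The $i$-th \emph{link} is the transition from the odd member of the $i$-th pair to the even one. The links are distinct.

An \emph{exit with label $e$} is a transition from $q$, $q_2$ or $q_4$ to $t_{K-e}$, or from a right state to $t_{K+1-e}$. The symbol $[x_0\,x_1\cdots x_l\mid e]$ denotes the trajectory which visits $x_0,\dots,x_l$, takes the exit with label $e$, and descends to $t_0$ by steps $t_i\to t_{i-1}$. It is brought to length $n$ by repeating the loop at the first of its states which lies in $\{g_1,\dots,g_K,1,\dots,m\}$.

For $1\le v\le m$, with $j=\cls{v-1}$, define
\[
\begin{array}{c|c|c}
 & v\text{ odd} & v\text{ even}\\ \hline
 \ \sigma_v\ & \ [o\ p\ v\ r'\mid 0]\ & \ [o\ r\ v\ q\mid -1]\ \\
 \tau_v & [p_{\cls v}\ v\ r'\mid 0] & [o\ r\ v\ q_{\cls v}\mid 0]\\
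 \beta_v & [g_j\ v\ r'\mid j] & [g_j\ r\ v\mid j]
\end{array}
\]
For $0\le i\le m$, with $(u,v)=(u_i,v_i)$ and $j=\cls u$, define
\[
\begin{array}{c|c|c}
 & u\text{ odd} & u\text{ even}\\ \hline
 \ \alpha_i\ & [g_j\ p_j\ u\ v\mid j] & [g_j\ v\ u\ q_j\mid j]\\
 \gamma_i & \ [g_5\ p\ u\ v\ q\mid 5]\ & \ [g_5\ p\ v\ u\ q\mid 5]\
\end{array}
\]
For $1\le i\le j\le k$ and $1\le d\le k-3$, define
\[
 \eta^0_{ij}=[g_5\ p\ a_i\ a'_j\ q\mid5],\qquad \eta^d_{ij}=[g_{5+d}\ a_i\ a'_j\mid 5+d].
\]
Let $Y$ be the set of all these trajectories. Note that $\eta^0_{1k}=\gamma_0$.

Not counting loops, the way from a left state to $t_0$ through an exit with label $e$ takes $K+3-e$ steps. It follows that all the trajectories above exist and use a loop. It also follows that $\sigma_v$ uses the loop at $v$ exactly $\nu$ times, while $\tau_v$ uses it $\nu+1$ times.

\begin{lemma}\label{lem:exposed}
$Y$ is the zero set of an element of $\mathcal B$.
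\end{lemma}
\begin{proof}
The transitions occurring in $Y$ are the loops at $g_1,\dots,g_K,1,\dots,m$, the steps $t_i\to t_{i-1}$, and the following ones, where $1\le d\le k-3$.
\begin{itemize}
\item The \emph{entrances}: from $g_j$ to $p_j$ and to $r$ for $j=1,3$; from $g_j$ to the states of class $\cls{j+1}$ for $j=2,4$; from $g_5$ to $p$; from $g_{5+d}$ to all the $a_i$.
\item From $o$ to $p$ and to $r$; from $p$ to all left states but $r$; from $p_j$ to the class $j$.
\item From left to right: the links; $a_i\to a'_j$ for $i\le j$; $v\to r'$ for $v$ odd; $r\to v$ for $v$ even.
\item From all right states but $r'$ to $q$; from the class $j$ to $q_j$.
\item The exits: label $-1$ from $q$; label $0$ from $r',q_2,q_4$; label $j=1,3$ from the class $j+1$; label $j=2,4$ from $r'$ and $q_j$; label $5$ from $q$; label $5+d$ from all the $a'_j$.
\end{itemize}
Let $Y''$ be the set of the trajectories which use only these transitions, start in $\{g_1,\dots,g_K,o,p_1,p_3\}$ and end in $t_0$. It is exposed by the number of violations of these rules, which is an integer valued element of $V$. Each member of $Y''$ visits one left state, then one right state, and takes one exit.

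Define $f_1\in V$ by the following weights, all others being zero. The loop at $g_j$ has weight $-2j$. An entrance from $g_j$ has weight $j^2+2j(n-K-3-l)$, where $l=1$ if it leads to a left state and $l=2$ otherwise. An exit with label $e$ has weight $e_+^2$, where $e_+=\max(e,0)$.

Suppose that $\omega\in Y''$ starts at $g_j$, exits with label $e$, and makes $y$ loops at the states $1,\dots,m$. Then it makes $n-l-(K+3-e)-y$ loops at $g_j$, and so
\[
 f_1(\omega)=j^2-2je+e_+^2+2jy .
\]
For the other starting states this formula holds with $j=0$. Thus $f_1\ge0$ on $Y''$, with equality if and only if either $j=e\ge1$ and $y=0$, or $j=0$ and $e\le0$. These trajectories form an exposed set $Y'$.

A link between the classes $j$ and $\cls{j+1}$ comes from a pair with $\cls{u_i}=j$. Reading the list of transitions, we find all the members of $Y'$ which start at $g_j$. For $j\le4$ they are the $\alpha_i$ with $\cls i=j$ and the $\beta_v$ with $\cls{v-1}=j$. For $j=5$ they are the trajectories $\gamma$ and $\eta^0$. For $j=5+d$ they are the trajectories $\eta^d$.

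The function
\[
 f_2=N_{op}+\one\{X_0\in\{p_1,p_3\}\}-N_{r't_{K+1}}
\]
vanishes on all of these. On the rest of $Y'$ it equals $1$ minus the number of visits to $\{r,r'\}$. This is nonnegative, since $r\to r'$ is not allowed, and it is zero exactly at the $\sigma_v$ and the $\tau_v$. Hence $Y=Y'\cap\{f_2=0\}$. All the functions used are integer valued. \qed
\end{proof}

Let $Y_0\subset Y$ consist of all the $\sigma_v$, $\tau_v$, $\beta_v$ and $\alpha_i$, of the $\gamma_i$ with $0<i<m$, and of the $\eta^d_{ij}$ with $0\le d\le k-3$ and $j-i\in\{d,d+1\}$. Put
\[
 I=\{(i,j):1\le i,\ i+2\le j\le k\},\qquad \omega_{ij}=\eta^{\,j-i-2}_{ij}\quad\text{for }(i,j)\in I.
\]

\begin{proposition}\label{prop:face}
\begin{enumerate}
\item If $f\in V$ vanishes on $Y_0$, then
\begin{equation}\label{eq:key}
 \sum_{(i,j)\in I}f(\omega_{ij})=M\,f(\gamma_m).
\end{equation}
\item For every $z\in\integers_+^I$ with sum $M$ there is $b\in\mathcal B$ such that $b=0$ on $Y_0$, $b(\gamma_m)=1$ and $b(\omega_{ij})=z_{ij}$ for all $(i,j)\in I$.
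\end{enumerate}
\end{proposition}
\begin{proof}
Take any $f=\theta\cdot T$ and write $\lambda_v=\theta_{vv}$. For $(u,v)=(u_i,v_i)$ put
\[
 \varepsilon_i=f(\alpha_i)-f(\beta_v)-f(\gamma_i)+f(\sigma_v)+f(\sigma_u)-f(\tau_u).
\]
By the two tables, every transition at $u$ or $v$ other than the loops cancels in this sum. The contribution of the initial states and of the other transitions depends only on $\cls i$. Hence
\[
 \varepsilon_i=\nu\lambda_{v_i}-\lambda_{u_i}+C_{\cls i}
\]
for some numbers $C_1,\dots,C_4$. Let $y_i=\lambda_{i+4}-\lambda_i$ for $1\le i\le m-4$, and let $y_0=y_{m-3}=0$. Since $u_0=u_4$ and $v_m=v_{m-4}$, we get
\begin{equation}\label{eq:rec}
 \varepsilon_{i+4}-\varepsilon_i=\nu y_{i+1}-y_i,\qquad 0\le i\le m-4 .
\end{equation}
Multiply by $\nu^i$ and add. The right sides telescope, and we obtain
\begin{equation}\label{eq:tele}
 \sum_{i=0}^{m-4}\nu^i(\varepsilon_{i+4}-\varepsilon_i)=0 .
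\end{equation}

1. If $f$ vanishes on $Y_0$, then $\varepsilon_0=-f(\gamma_0)$, $\varepsilon_m=-f(\gamma_m)$, and the other $\varepsilon_i$ are zero. So \eqref{eq:tele} gives $f(\gamma_0)=Mf(\gamma_m)$.

For fixed $d$, the value $f(\eta^d_{ij})$ is the weight of $a_i\to a'_j$, plus a function of $i$, plus a function of $j$. Therefore the mixed difference
\[
 \Delta_{ij}=f(\eta^d_{ij})-f(\eta^d_{i+1,j})-f(\eta^d_{i,j-1})+f(\eta^d_{i+1,j-1}),\qquad (i,j)\in I,
\]
does not depend on $d$. For $d=j-i-2$ the last three terms vanish, so $\Delta_{ij}=f(\omega_{ij})$. Now take $d=0$ and sum over $I$. All the terms cancel, except $f(\eta^0_{1k})$ and values of $f$ on $Y_0$. Hence $\sum_I\Delta_{ij}=f(\gamma_0)$, which proves \eqref{eq:key}.

2. We assign integer weights, those not mentioned being zero. For the loops take
\[
 \lambda_1=\dots=\lambda_4=0,\qquad \lambda_{i+4}=\lambda_i+\nu^{m-4-i}\quad(1\le i\le m-4).
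\]
At each state $v\in\{1,\dots,m\}$ use the weights
\[
\begin{array}{c|c|c}
 \ \text{weight}\ & v\text{ odd} & v\text{ even}\\ \hline
 -\nu\lambda_v & v\to r' & r\to v\\
 -\lambda_v & p_{\cls v}\to v & v\to q_{\cls v}\\
 \nu\lambda_v & \ g_{\cls{v-1}}\to v\ & \ \text{exit from $v$ with label }\cls{v-1}
\end{array}
\]
The exit from $q_4$ with label $4$ has weight $-M$, and the $m$-th link has weight $1$. The transition $a_i\to a'_j$ has weight
\[
 w_{ij}=\sum_{(i',j')\in I}z_{i'j'}\,\one\{i\le i'\}\,\one\{j\ge j'\}.
\]
In particular the $0$-th link has weight $w_{1k}=M$. This representation of an array by corner blocks is the standard one for Monge matrices, see \cite{RW}.

The resulting function $f$ vanishes at all the $\sigma_v$, $\tau_v$ and $\beta_v$. Moreover $f(\gamma_0)=M$, $f(\gamma_m)=1$, and $f(\gamma_i)=0$ for $0<i<m$. We also have
\[
 \varepsilon_i=f(\alpha_i)-f(\gamma_i)=\nu\lambda_{v_i}-\lambda_{u_i}-M\,\one\{\cls i=4\}.
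\]
Thus $\varepsilon_0=-M$ and $\varepsilon_1=\varepsilon_2=\varepsilon_3=0$. Equation \eqref{eq:rec} then gives $\varepsilon_i=0$ for $0<i<m$ and $\varepsilon_m=-1$. Hence $f(\alpha_i)=0$ for all $i$.

It remains to treat the trajectories $\eta^d$. We claim that we can arrange
\begin{equation}\label{eq:grid}
 f(\eta^d_{ij})=\sum_{j'-i'\ge d+2}z_{i'j'}\,\one\{i\le i'\}\,\one\{j\ge j'\}
 +\sum_{j'-i'\le d+1}z_{i'j'}\,\one\{i>i'\}\,\one\{j<j'\},
\end{equation}
where $(i',j')$ runs over $I$. For $d=0$ the right side is $w_{ij}$, and the equality already holds. For $d\ge1$, the identity $(1-x)(1-y)=xy+(1-x)-y$ shows that the right side is $w_{ij}$, plus an integer function of $i$, plus an integer function of $j$. We put these two functions on the entrances $g_{5+d}\to a_i$ and on the exits from $a'_j$ with label $5+d$. No other member of $Y$ uses these transitions.

The right side of \eqref{eq:grid} is nonnegative. Its first sum vanishes when $j-i\le d+1$, and equals $z_{ij}$ when $j-i=d+2$. Its second sum vanishes when $j-i\ge d$. So $f$ is nonnegative on $Y$ and has the required values. To obtain $b$, add to $f$ a large integer multiple of the function in Lemma~\ref{lem:exposed}. \qed
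\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item If $s\ge30$ and $n\ge12$, every polynomial presentation of $\ext$ has degree at least $(n-10)^{s-29}$, whatever its number of parameters.
\item Let $k\ge4$, $s\ge4k+18$ and $n\ge k+9$. Then
\[
 \#\mathcal H\ge\binom{M+J}{J},\qquad\text{where}\quad M=(n-k-7)^{s-4k-17},\quad J=\frac{k(k-3)}2 .
\]
In particular, $\#\mathcal H=\Omega\big(n^{(s-51)^3/216}\big)$ for each fixed $s\ge54$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases we take $m=s-4k-13$, according to \eqref{eq:count}.

1. Let $k=3$. Then $M=(n-10)^{s-29}$, $I=\{(1,3)\}$ and $\omega_{13}=\gamma_0$. The zero set $Z$ of the function in Proposition~\ref{prop:face}.2 is exposed, contains $Y_0$, and does not contain $\gamma_m$. From a presentation of degree $d$, Lemma~\ref{lem:factor} produces $b\in\mathcal B$ with $b=0$ on $Y_0$, $b(\gamma_m)\ge1$ and $\max b\le d$. By \eqref{eq:key}, $d\ge b(\gamma_0)\ge M$.

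2. Given $z\in\integers_+^I$ with sum $M$, write the corresponding function $b$ as a sum of elements of $\mathcal H$. Each summand vanishes on $Y_0$, so it satisfies \eqref{eq:key}. Exactly one summand is nonzero at $\gamma_m$. By \eqref{eq:key}, the other summands vanish at every $\omega_{ij}$. Hence that one summand takes the values $z_{ij}$ at the $\omega_{ij}$, and different $z$ give different elements of $\mathcal H$. Since $\#I=\binom{k-1}2=J+1$, the number of choices for $z$ is $\binom{M+J}J\ge M^J/J!$.

For $s\ge54$ we may take $k=\lfloor s/6\rfloor$. The exponent of $n$ is then
\[
 (s-4k-17)\,J\ge\frac12\Big(\frac s3-17\Big)\Big(\frac s6-1\Big)\Big(\frac s6-4\Big)\ge\frac{(s-51)^3}{216},
\]
as claimed. \qed
\end{proof}

\begin{remark}
Theorems~\ref{th:upper} and~\ref{th:lower} answer the question of Section~\ref{sec:BG}. For large $s$, the Hilbert basis model has $n^{\Theta(s^3)}$ parameters. All but a bounded number of them can be dropped, by keeping the extreme rays of $V_+$. What remains has degree $O(n^s)$, and no polynomial presentation can lower this exponent by more than $29$. By comparison, the closure of the ordinary Markov chain model is parameterized in degree $n+1$ by initial laws and stochastic matrices. We have not determined the best values of the constants $29$ and $1/216$.
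\end{remark}

The same tools locate the exponent for implicit presentations, again up to an additive constant. A \emph{sample} is a finite multiset of elements of $\mathcal X$, and its \emph{total} is the sum of $T$ over its members. A \emph{move of degree $d$} replaces $d$ members by $d$ trajectories with the same total. If a set of moves connects any two samples with the same total, then its binomials generate the toric ideal \cite{DS}. They are therefore an implicit presentation of $\ext$, by \cite[Theorem 3.2]{GMS}.

We also need the Steinitz lemma \cite{GS}. For any norm on $\reals^l$, finitely many vectors of norm at most $1$ with zero sum can be ordered so that all the partial sums have norm at most $l$. We apply it as in \cite{EHK}.

\begin{theorem}\label{th:implicit}
For fixed $s\ge2$, $\ext$ has an implicit presentation of degree $O(n^{s-1})$. If $s\ge30$ and $n\ge12$, it has none of degree less than $(n-10)^{s-29}$.
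\end{theorem}
\begin{proof}
A \emph{profile} is a pair $(\rho,\mu)$, where $\rho$ is a trajectory with $|\rho|\le\ell$, the vector $\mu\in\integers_+^\Sigma$ is supported on the states of $\rho$, and $|\rho|+L\sum_x\mu_x=n$. A decomposition \eqref{eq:decomp} has the profile given by $\mu_x=\sum_{h(c)=x}y_c$. Let $\hat A$ be the matrix with a column $(T(\rho),\mu)$ for each profile and a column $(\kappa_c,-\mathbf e_{h(c)})$ for each simple cycle, where the $\mathbf e_x$ are the unit vectors of $\reals^\Sigma$.

Decompose the members of a sample with total $t$, and count its profiles and its blocks. This gives a nonnegative integer vector $\xi$ with $\hat A\xi=(t,0)$. Conversely, every such $\xi$ comes from a sample, obtained by distributing the blocks among the profiles according to their homes. Two decomposed samples with the same $\xi$ are connected by moves of degree at most $2$. These moves exchange two blocks with the same home, or replace a trajectory by another with the same value of $T$.

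In $\hat A$, the sum of the transition rows plus $L$ times the sum of the last $s$ rows equals $n$ times the sum of the initial rows. So one of the last $s$ rows can be deleted without changing the kernel. The columns then lie in a centered box with $s-1$ sides of length $O(n)$, the other sides being bounded.

Let $u\ne0$ be an integer vector in $\ker\hat A$ which is not a sum, without cancellation, of two such vectors. Take the columns with the signs and multiplicities given by $u$, and order them by the Steinitz lemma for the norm of the box. The nonempty partial sums are distinct, by the minimality of $u$, and they are lattice points in a bounded multiple of the box. Hence $\|u\|_1=O(n^{s-1})$.

If $\xi$ and $\xi'$ come from samples with the same total, then $\xi'-\xi$ is a sum without cancellation of minimal vectors $u$. Adding them to $\xi$ one at a time preserves nonnegativity. At each step, choose at most $\|u\|_1$ members of the current sample which contain the profiles and the blocks counted by $u^-$. If $\xi_0$ is their vector, replace them by a sample with vector $\xi_0+u$. This is a move of degree $O(n^{s-1})$, and the upper bound follows.

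For the lower bound, take $k=3$ in Section~\ref{sec:face}, so that $Y=Y_0\cup\{\gamma_0,\gamma_m\}$ and $M=(n-10)^{s-29}$. By \eqref{eq:key}, the set $Z=Y\setminus\{\gamma_0\}$ is not exposed. So the uniform density $P_Z$ on $Z$ is not in $\ext$.

Let $b$ be the function in Proposition~\ref{prop:face}.2, for which $b\le1$ on $Z$ and $b(\gamma_0)=M$. Consider a sample of fewer than $M$ trajectories from $Z$. Any sample with the same total lies in $Y$, by Lemma~\ref{lem:exposed}. It also avoids $\gamma_0$, because the sum of $b$ over it is less than $M$. Hence $P_Z$ satisfies the binomial equation of every move of degree less than $M$.

Finally, a polynomial vanishing on $\mathcal E$ can be made homogeneous by means of $\sum_\omega P(\omega)=1$, without raising its degree. It is then a linear combination of binomials of moves of that degree, since the functions $\theta\mapsto\exp(\theta\cdot t)$ are linearly independent. If its degree is less than $M$, it vanishes at $P_Z$. \qed
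\end{proof}

\section{Examples}

\subsection{Two states}

For the binary chain of \cite{MP}, the order $n^s$ in Theorem~\ref{th:upper} is exact. Let $\Sigma=\{0,1\}$ and $n\ge3$. Let $R=X_0+N_{01}$ be the number of runs of ones, and put
\[
 b=(n-2)R+X_0+X_n-N_{11}.
\]
If $R=0$, then $b=0$. If $R=1$, then $N_{11}\le n-2+X_0+X_n$. If $R\ge2$, then $N_{11}\le n-2$. So $b\in\mathcal B$.

The function $b$ vanishes at the four trajectories
\[
 00\cdots00,\qquad 01\cdots11,\qquad 11\cdots10,\qquad 01\cdots10,
\]
where the vectors $(1,X_0,X_n,R)$ are linearly independent. As $\dim V\le5$, every element of $V$ vanishing there is a multiple of $b$. Since $b(001\cdots10)=1$, the integer valued ones are the integer multiples. Apply Lemma~\ref{lem:factor} to the zero set of $b$ and evaluate at $1010\cdots$. It follows that every polynomial presentation of $\ext$ has degree at least $(n-2)(n+1)/2$.

\subsection{Five states}

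The Hilbert basis is already unbounded for $\Sigma=\{g,x,y,1,2\}$. Let $n\ge3$. Allow the initial states $g,x,y$, the final states $1,2$, and the transitions
\[
 gg,\quad gx,\quad xy,\quad xv,\quad yv,\quad vv\qquad(v=1,2).
\]
On this exposed set the function $(n-2)\one\{X_0=g\}-N_{gg}$ is nonnegative. Its zeros form an exposed set of eight trajectories,
\[
 \alpha_v=g\cdots gxv,\quad \beta_v=xv\cdots v,\quad \sigma_v=yv\cdots v,\quad \tau_v=xyv\cdots v\qquad(v=1,2).
\]
Up to terms which do not depend on $v$, any $f=\theta\cdot T$ satisfies $f(\beta_v)-f(\alpha_v)=(n-1)\theta_{vv}$ and $f(\sigma_v)-f(\tau_v)=\theta_{vv}$. Therefore, if $f$ vanishes at $\alpha_1,\beta_2,\sigma_2,\tau_1,\tau_2$, then
\[
 f(\beta_1)+f(\alpha_2)=(n-1)f(\sigma_1).
\]

For each integer $0\le z\le n-1$, take the weights $\theta_{11}=1$, $\theta_{y1}=2-n$, $\theta_{x2}=\theta_{xy}=z$ and the initial weight $\theta_x=-z$. They give such an $f$, with $f(\sigma_1)=1$, $f(\alpha_2)=z$ and $f(\beta_1)=n-1-z$. Adding a large multiple of an integer valued exposing function turns it into an element of $\mathcal B$. The argument of Theorem~\ref{th:lower}.2 now shows that $\#\mathcal H\ge n$, while a bounded number of rows is enough by Theorem~\ref{th:upper}.

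\end{document}
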